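# Testing Independence of High-Dimensional Random Vectors from Arbitrarily Correlated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing independence between two high-dimensional Gaussian vectors when the observations are correlated through an unknown, unrestricted covariance matrix shared by all coordinates. From ratios of minors of the data matrix we build a tuning-free statistic whose finite-sample null distribution depends neither on this matrix nor on the marginal covariances. We then determine which alternatives can be detected. For weak canonical correlations with uniformly random directions, consistent testing is possible if and only if the power sums of the squared canonical correlations are at diverging distance from those of the Wachter law with the same mean. All tests are powerless if and only if this distance vanishes. In this regime the proposed test is consistent whenever any test is. When at most $m$ canonical correlations are nonzero, the minimax separation rate for their sum of squares is $m^{1-1/(2j)}$ for an explicit integer $j$, compared with a constant for independent observations.

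**Keywords:** canonical correlation analysis; dependent observations; minimax testing; random matrix theory; Wachter law.

## 1. Introduction

Two groups of variables are often measured on units that are not independent, such as consecutive trading days, neighboring locations, or related species. It has been known since Yule (1926) that correlation among the units can imitate dependence between the groups. The usual remedy is to model that correlation, and the conclusion then depends on the model.

Li (2026) developed regularized tests of independence, based on canonical correlation analysis (CCA), for vectors whose dimensions may exceed the sample size. That work assumes independent observations and leaves temporal, spatial, and network dependence open. We ask what can be detected when nothing is known about the correlation among the observations.

Let $\mathbf X\in\mathbb R^{p_1\times n}$ and $\mathbf Y\in\mathbb R^{p_2\times n}$ be the data, with $p_1\le p_2$ and $p=p_1+p_2$. Stack them into a matrix $\mathbf W$ with columns $W_1,\dots,W_n$. We assume that $\mathbf W$ is centered Gaussian with
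$$
\operatorname{Cov}(W_t,W_{t'})=\Omega_{tt'}\Sigma,\qquad 
\Sigma=\begin{pmatrix}\Sigma_x&\Sigma_{xy}\\ \Sigma_{xy}^\top&\Sigma_y\end{pmatrix},\tag{1.1}
$$
where $\Omega$ and $\Sigma$ are unknown positive definite matrices. No stationarity, sparsity, or eigenvalue bound is imposed. The null hypothesis is $H_0:\Sigma_{xy}=0$. It can have more free parameters than $\mathbf W$ has entries.

Our statistic removes these parameters without estimating them. For $0\le i\le p_1$, $0\le j\le p_2$ and $i+j\le n$, let $D_{ij}$ be the determinant formed by the first $i$ rows of $\mathbf X$, the first $j$ rows of $\mathbf Y$, and the first $i+j$ columns. Set $D_{00}=1$. For an array $f$ and a step $h$, define
$$
(\mathcal H_hf)_{ij}=f_{i+2h,j+h}-f_{i+h,j+2h}-f_{i+2h,j}+f_{i,j+2h}+f_{i+h,j}-f_{i,j+h}.
$$
This contrast vanishes on every array of the form $a_i+b_j+c_{i+j}$. With $\bar n=\min(n,p)$ and $h_r=\lfloor2^{-r}\bar n\rfloor$, put
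$$
\mathcal A_{ruv}f=\frac1{h_r}\sum_{i=uh_r}^{(u+1)h_r-1}(\mathcal H_{h_r}f)_{i,\,vh_r},\qquad
S_{ruv}=\mathcal A_{ruv}\log D^2,\qquad
\mathcal T=\sum_{r,u,v}8^{-r}S_{ruv}^2 .\tag{1.2}
$$
The last sum is over the integers $r\ge1$ and $u,v\ge0$ for which $h_r\ge1$ and all the minors involved are defined. We reject $H_0$ for large $\mathcal T$.

Section 2 discusses earlier work. Section 3 gives the null theory, and Section 4 the detection boundary. Section 5 treats dependence of limited rank, including dependence through leading principal components. Sections 6 and 7 cover implementation and limitations. Proofs are in the Appendix.

## 2. Literature Review and Contribution

For independent observations, high-dimensional CCA tests were studied by Yang and Pan (2015), Bodnar et al. (2019) and Li (2026), among others. Ramdas et al. (2016) proved a minimax lower bound. In the proportional regime it says that the sum of squared canonical correlations must be at least of constant order. Du et al. (2026) found the sharp threshold in a model with one canonical pair.

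For dependent observations, Haugh (1976) and Zhang (2026) use time series structure. Model (1.1) is the matrix normal model of Dawid (1981). Efron (2009) showed that correlation among its rows leaks into estimates of correlation among its columns. Hoff (2016) proved that tests of row covariance which are invariant under all linear transformations of the columns are trivial or biased. Chen and Liu (2018) obtained positive results when both covariance factors are weakly sparse and well conditioned. To our knowledge, no detection boundary for $H_0$ is available when $\Omega$, $\Sigma_x$ and $\Sigma_y$ are unrestricted.

We make three contributions. We give a test that is valid in finite samples over this entire null hypothesis. We characterize, for each sequence of weak canonical correlations, whether consistent testing and nontrivial testing are possible. Finally, we derive minimax rates under a rank constraint, with no weakness assumption.

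Several ingredients are borrowed.

- Invariance under triangular groups goes back to James and Stein (1961), and Sung and Hoff (2025) consider it for matrix data. The ratios in (1.2) are products of the triple ratios of Fock and Goncharov (2006).
- Proposition 3.2 is an instance of the row–column ambiguity found by Efron and Hoff.
- The power calculation uses the rectangular free cumulants of Benaych-Georges (2009).
- Moment matching is a standard route to lower bounds. Fanizza et al. (2026) use it for spectra of random quantum states.
- The extremal argument in Section A.4 adapts ideas of Ursell (1959) and Arnold (1986) on level sets of power sums.

## 3. Exact Theory Under Independence

*Notation.* We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor. The leading $i\times i$ block of $A$ is $A_{[i]}$. Positive constants $c,C$ may change from line to line and never depend on $n,p_1,p_2$.

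**Theorem 3.1.** *For all $p_1,p_2,n$, the distribution of $\mathcal T$ under $H_0$ does not depend on $(\Sigma_x,\Sigma_y,\Omega)$. Its mean is bounded by an absolute constant.*

Let $\phi_\alpha$ be the test that rejects when $\mathcal T$ exceeds the $(1-\alpha)$ quantile of this distribution. Throughout, $\alpha\in(0,1)$, and "level $\alpha$" refers to the whole null hypothesis.

Validity over so large a null hypothesis has a cost, because some mixtures of alternatives are also mixtures of null distributions.

**Proposition 3.2.** *Let $N\ge\max(n,p)$, and let $G\in\mathbb R^{p\times N}$ and $G'\in\mathbb R^{N\times n}$ have independent standard normal entries. Model (1.1) with $(\Sigma,\Omega)=(GG^\top/N,\,I)$ gives the same marginal law of $\mathbf W$ as with $(\Sigma,\Omega)=(I,\,G'^\top G'/N)$. In the first case, $\Sigma_x^{-1/2}\Sigma_{xy}\Sigma_y^{-1/2}$ is independent of $(\Sigma_x,\Sigma_y)$ and is distributed as a $p_1\times p_2$ corner of a Haar orthogonal $N\times N$ matrix.*

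The next section shows that, for weak alternatives, this is the only obstruction.

## 4. Power Analysis

We begin with a bound valid for every parameter value. Let $\Sigma_{[i,j]}$ be the principal submatrix of $\Sigma$ on the rows used in $D_{ij}$, and set
$$
J_{ij}=\log\det(\Sigma_x)_{[i]}+\log\det(\Sigma_y)_{[j]}-\log\det\Sigma_{[i,j]}.
$$
Thus $J_{ij}$ is twice the mutual information between the two sets of coordinates.

**Theorem 4.1.** *For all $(\Sigma,\Omega)$, we have $\mathbb ES_{ruv}=-\mathcal A_{ruv}J$ and $\operatorname{Var}S_{ruv}\le Cr$. Moreover,*
$$
\mathbb E\phi_\alpha\ge1-\frac{C}{\alpha\sum_{r,u,v}8^{-r}(\mathcal A_{ruv}J)^2}.
$$
*The constant $C$ is absolute.*

### 4.1 Preliminaries

Write
$$
\Sigma_{xy}=\Sigma_x^{1/2}R\,\Sigma_y^{1/2},\qquad R=U[\operatorname{diag}(\rho),0]V^\top,
$$
where $\rho\in[0,1)^{p_1}$ is the vector of canonical correlations and $U,V$ are orthogonal. In the spirit of the Bayes–minimax criterion of Li (2026), we average over directions and take the worst case over the nuisance parameters. With $U,V$ independent and Haar distributed, define
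$$
\beta(\phi,\rho)=\inf_{\Sigma_x,\Sigma_y,\Omega}\mathbb E_{U,V}\,\mathbb E_{\Sigma,\Omega}\,\phi,\qquad
\beta^*_\alpha(\rho)=\sup_{\phi\text{ of level }\alpha}\beta(\phi,\rho).\tag{4.1}
$$
The tests in the supremum may depend on $\rho$.

**Remark 4.1.** Taking the worst case over directions as well would make the problem trivial. Let $\mathbf W=\theta GF+Z$, with independent standard normal matrices of sizes $p\times m$, $m\times n$ and $p\times n$, where $m\le p_1$. Given $F$, the null hypothesis holds. Given $G$, the observations are independent and $m$ canonical correlations tend to one as $\theta\to\infty$.

**Lemma 4.2.** *For given $p_1,p_2,\rho$, the value of $\beta^*_\alpha(\rho)$ is the same for all $n\ge p$.*

In particular, no test is consistent in fixed dimension. We use the following conditions.

- **C1** (*High dimension*). $p_1\to\infty$, $q:=p_2/p_1\le C_0$ and $n\ge p_1/C_0$, for a constant $C_0$.
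- **C2** (*Weak correlations*). $\sigma_{k+1}(\rho)\to0$ for some fixed $k\ge1$, where $\sigma_a(\rho)=\sum_l\rho_l^{2a}$.

Condition C2 holds whenever $\max_l\rho_l\le p^{-\delta}$ for some $\delta>0$.

For $0\le\epsilon\le1/q$, the *Wachter law* $w_\epsilon$ is the probability measure on $[0,1]$ whose moment series $\psi=\sum_{a\ge1}w_a(\epsilon)z^a$ solves
$$
\psi(1+\epsilon\psi)=\epsilon z(1+\psi)(q+\psi).\tag{4.2}
$$
Its mean is $\epsilon q$. It describes the squared sample canonical correlations of independent vectors computed from $p_1/\epsilon$ observations (Wachter, 1980). We match this mean by taking $\epsilon=\sigma_1(\rho)/p_2$, and define
$$
\Delta_k(\rho)=\max_{a\le k}\big|\sigma_a(\rho)-p_1w_a(\epsilon)\big|.
$$
For example, $\Delta_1=0$ and
$$
\Delta_2=\Big|\sigma_2-\Big(\frac1{p_1}+\frac1{p_2}\Big)\sigma_1^2+\frac{\sigma_1^3}{p_1p_2}\Big|.
$$

### 4.2 The detection boundary

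**Theorem 4.3 (Main theorem).** *Suppose that C1 and C2 hold.*

*(i) $\beta^*_\alpha(\rho)\to1$ for every $\alpha$ if and only if $\Delta_k(\rho)\to\infty$. In that case $\beta(\phi_\alpha,\rho)\to1$ for every $\alpha$.*

*(ii) For each $\alpha$, $\beta^*_\alpha(\rho)\to\alpha$ if and only if $\Delta_k(\rho)\to0$.*

**Remark 4.2.** Detectability is not monotone in $\rho$. Let $p_1=p_2$, and let $m$ canonical correlations equal $p^{-b}$ and the rest vanish. If $m=p_1/4$, consistent testing is possible exactly when $b<1/4$. If $m=p_1/2$, it is possible exactly when $b<1/6$. When $\Omega=I$ is known and $n\asymp p$, the boundary is $b=1/2$ in both cases.

**Remark 4.3.** When $n\asymp p$, the impossibility statements need only slight dependence. Their proof uses $\Omega=I$ under the alternative. Under the null it uses $\Sigma=I$ and a random $\Omega$ with $\|\Omega-I\|\to0$ in probability.

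The positive half of the theorem extends to strong correlations.

**Theorem 4.4.** *Suppose that C1 holds and that, for some fixed $k$, $\Delta_k(\rho)\to\infty$ and $\sigma_{k+1}(\rho)=O(\Delta_k(\rho))$. Then $\beta(\phi_\alpha,\rho)\to1$ for every $\alpha$.*

For instance, suppose that $q$ and the empirical distribution of the $\rho_l^2$ converge. Unless the limit is a Wachter law, $\Delta_k\asymp p_1$ for some $k$, so $\phi_\alpha$ is consistent.

The negative half rests on a comparison theorem. Let $P_\rho$ be the law of $\mathbf W$ when $\Sigma_x,\Sigma_y,\Omega$ are identity matrices, mixed over $U,V$.

**Theorem 4.5.** *Suppose that $n\le C_0p_1$. There is $c_0=c_0(C_0)\in(0,1/2]$ such that, for each fixed $k$, all large $p_1$, and all $\rho,\rho'\in[0,c_0]^{p_1}$:*

*(i) $\mathrm{TV}(P_\rho,P_{\rho'})\le C\sum_l|\rho_l-\rho'_l|$.*

*(ii) If $\sigma_a(\rho)=\sigma_a(\rho')$ for $a\le k$, then $\mathrm{TV}(P_\rho,P_{\rho'})\le C_k\{\sigma_{k+1}(\rho)+\sigma_{k+1}(\rho')\}$.*

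## 5. Dependence of Limited Rank

In the model of Li (2026), dependence passes through $m$ principal components of the second vector, so at most $m$ canonical correlations are nonzero. Let $\Theta(m,\tau)$ be the set of $\rho$ with at most $m$ nonzero entries and $\sigma_1(\rho)\ge\tau$, where $0<\tau<m$.

**Theorem 5.1.** *Suppose that C1 holds, $q\to q_0$ and $m/p_1\to\gamma<1$. Put*
$$
\gamma_j=1-\frac1{1+q_0+\dots+q_0^{\,j}},
$$
*and let $j$ be the smallest positive integer with $\gamma<\gamma_j$.*

*(i) If $\tau/m^{1-1/(2j)}\to\infty$, then $\inf_{\Theta(m,\tau)}\beta(\phi_\alpha,\rho)\to1$.*

*(ii) If $\tau/m^{1-1/(2j)}\to0$, and either $j=1$ or $\gamma>\gamma_{j-1}$, then $\inf_{\Theta(m,\tau)}\beta^*_\alpha(\rho)\to\alpha$.*

For $p_1=p_2$, the rate is $m^{1/2},m^{3/4},m^{5/6},\dots$ as $\gamma$ ranges over $[0,\frac12),(\frac12,\frac23),(\frac23,\frac34),\dots$. The test attains all these rates without knowing $m$.

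At low rank the directions on one side may be arbitrary. They may, for example, be the leading principal components.

**Theorem 5.2.** *Suppose that C1 holds, $\Sigma_y$ has bounded condition number, and $\rho$ has $m=o(p_1)$ nonzero entries. Let $U$ be Haar distributed, and let $V,\Sigma_x,\Omega$ be arbitrary. Apply $\phi_\alpha$ after multiplying $\mathbf Y$ on the left by an independent Haar orthogonal matrix. If $\sigma_2(\rho)\to\infty$, the power tends to one.*

## 6. Practical Guidance

By Theorem 3.1, critical values can be simulated from matrices of independent standard normal entries. The usual Monte Carlo $p$-value is then valid in finite samples. For each $j$, all the $|D_{ij}|$ come from one LU factorization.

An unknown common mean is removed by differencing the columns, which only changes $\Omega$. Independent random rotations of the two vectors preserve the level and make the power rotation invariant. By conditioning, the level is also preserved when $\Omega$ is random, as with common stochastic volatility.

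## 7. Discussion

High dimension makes independence testable without a model for the correlation among observations. What can be detected is the departure of the canonical correlations from a Wachter spectrum.

The results assume the separable Gaussian model (1.1), and the power theory assumes $p_1\asymp p_2$. We have not determined the limiting power when $\Delta_k$ has a finite positive limit, the threshold for a bounded number of strong correlations, or the rate at $\gamma=\gamma_j$. The weights in (1.2) were chosen for the proof, and we have not studied the test numerically.

## Appendix A. Technical Proofs

### A.1 Basic facts

The singular values of a standard normal $d\times j$ matrix, $j\le d$, lie within $\sqrt j+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$. We use this standard bound without further comment.

**Lemma A.1.** *Let $0\preceq A,B\preceq I_d$, and let $O$ be Haar orthogonal. Let $\tau_a$ be the $a$th moment of the product of free variables with the spectral distributions of $A$ and $B$. Then the variance of $\operatorname{tr}(AOBO^\top)^a$ and the distance of its mean from $d\tau_a$ are both at most $C_ad^{-1}\operatorname{tr}A$.*

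*Proof.* By the Weingarten formula (Collins and Śniady, 2006), the mean is a finite sum of products of normalized traces of powers of $A$ and $B$. Each coefficient is $d$ times the corresponding coefficient of $\tau_a$, plus $O(1)$. Each product is at most $d^{-1}\operatorname{tr}A$.

The trace has the same law under $SO(d)$, and its gradient has norm at most $2a\|A\|_F$. The Poincaré constant of $SO(d)$ is at most $C/d$ (Meckes, 2019), which gives the variance bound. ∎

We also use the $S$-transform rule (Nica and Speicher, 2006). Multiplying a variable by a free projection of trace $s$ multiplies the compositional inverse $\chi(y)$ of its moment series by
$$
\frac{1+y}{s+y}.\tag{A.1}
$$

Finally, (4.2) shows that $w_a(\epsilon)/\epsilon^a$ is a polynomial in $(\epsilon,q)$. By Jensen's inequality, when $\epsilon=\sigma_1/p_2$,
$$
p_1w_a(\epsilon)\le Cp_1\epsilon^a\le C\sigma_a.\tag{A.2}
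$$

### A.2 Proofs of Theorems 3.1 and 4.1, Proposition 3.2 and Lemma 4.2

*Theorems 3.1 and 4.1.* For invertible lower triangular $L_x,L_y,K$, the map $(\mathbf X,\mathbf Y)\mapsto(L_x\mathbf XK^\top,L_y\mathbf YK^\top)$ multiplies $D_{ij}$ by
$$
\det(L_x)_{[i]}\,\det(L_y)_{[j]}\,\det K_{[i+j]}.
$$
It therefore fixes every $S_{ruv}$. Taking Cholesky factors shows that the null law is free of parameters. It also shows that we may take $\Omega=I$ for any $\Sigma$.

Let $d=i+j$. Whiten the matrix defining $D_{ij}$ by $\Sigma_{[i,j]}^{-1/2}$ and apply Gram–Schmidt to its columns. This gives
$$
\log D_{ij}^2=\log\det\Sigma_{[i,j]}+\sum_{l=1}^d\xi_{ijl},
$$
where $\xi_{ijl}$ is a function of $W_1,\dots,W_l$ with conditional law $\log\chi^2_{d-l+1}$ given $W_1,\dots,W_{l-1}$. The mean of the sum depends only on $i+j$. Hence $\mathbb ES_{ruv}=-\mathcal A_{ruv}J$.

The statistic $S_{ruv}$ is a signed sum of six averages. In each, $d$ runs over $h=h_r$ consecutive integers $d_0,\dots,d_0+h-1\le\bar n$. After centering, such an average is a sum of martingale differences indexed by $l<d_0+h$. Since $\operatorname{Var}\log\chi^2_\nu\le6/\nu$, the $l$th difference has $L^2$ norm at most
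$$
\frac{\sqrt6}h\sum_{d\ge l}(d-l+1)^{-1/2}\le\sqrt6\min\{2h^{-1/2},\,(d_0-l+1)_+^{-1/2}\}.
$$
Summing the squares gives $\operatorname{Var}S_{ruv}\le C\{1+\log(\bar n/h)\}\le Cr$.

There are at most $4^{r+1}$ pairs $(u,v)$ for each $r$, so $\sum8^{-r}\operatorname{Var}S_{ruv}\le C$. Thus the null mean of $\mathcal T$ is at most $C$, and the critical value is at most $C/\alpha$. The power bound follows from the triangle inequality in the weighted $\ell^2$ norm and Markov's inequality. ∎

*Proposition 3.2.* Put $\mathbf W=N^{-1/2}GG'$, and condition on $G$ or on $G'$. For the last claim, write the upper block of $G$ as $(N\Sigma_x)^{1/2}O_x$. Then $O_x$ has uniformly random orthonormal rows and is independent of $\Sigma_x$. Do the same for the lower block. The matrix in question is $O_xO_y^\top$. ∎

*Lemma 4.2.* Observations can be discarded, so it suffices to turn a level $\alpha$ test $\phi$ for $n>p$ into one for $n=p$. Define $\tilde\phi(\mathbf W_0)=\mathbb E_G\,\phi([\mathbf W_0,\mathbf W_0G])$, where $G$ is standard normal of size $p\times(n-p)$.

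Let $Z$ be an independent copy of $G$. Given $G$, the matrix $[\mathbf W_0,\mathbf W_0G+\delta\Sigma^{1/2}Z]$ follows (1.1) with the same $\Sigma$ and a positive definite $\Omega$ that does not depend on $\Sigma$. Given $\mathbf W_0$, its last $n-p$ columns are independent $N(0,\mathbf W_0\mathbf W_0^\top+\delta^2\Sigma)$. Since $\mathbf W_0$ is almost surely invertible, this law converges in total variation to that of $\mathbf W_0G$ as $\delta\to0$. Hence $\tilde\phi$ has level $\alpha$ and $\beta(\tilde\phi,\rho)\ge\beta(\phi,\rho)$. ∎

### A.3 Proof of Theorem 4.4

A symmetric square root differs from a Cholesky factor by an orthogonal matrix, which can be absorbed into $U$ or $V$. By triangular invariance, the joint law of the $S_{ruv}$, mixed over $U,V$, therefore depends only on $\rho$. We take $\Sigma_x,\Sigma_y,\Omega$ to be identity matrices. Then
$$
J_{ij}=-\log\det(I-M_{ij}),\qquad M_{ij}=R_{ij}R_{ij}^\top,
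$$
where $R_{ij}$ is the leading $i\times j$ corner of $R$. Put $s=i/p_1$, $t=j/p_1$, $\mu_a=\sigma_a/p_1$ and $\varrho=\max_l\rho_l>0$.

**Step 1: Moments of a corner.** Apply Lemma A.1 to $R/\varrho$, first in $U$ and then in $V$. Uniformly in $i,j$,
$$
\operatorname{tr}M_{ij}^a=p_1\psi_a(s,t)+O_{L^2}(\varrho^{2a}),\tag{A.3}
$$
where the $\psi_a$ are the corresponding free moments.

Let $\chi$ be the inverse of the series $\sum_a\mu_az^a$. By (A.1), the inverse of $\psi=\sum_a\psi_az^a$ is
$$
\chi(y)\frac{(1+y)(q+y)}{(s+y)(t+y)}.
$$
Let $\kappa_1,\kappa_2,\dots$ be the coefficients of the inverse of $\chi(y)(1+y)(q+y)$. Then, as formal series,
$$
\psi=\sum_{b\ge1}\kappa_b\{z(s+\psi)(t+\psi)\}^b.\tag{A.4}
$$
Induction on $a$ in (A.4) gives three facts.

- The monomials of $\psi_a$ have total degree between $a+1$ and $2a$ in $(s,t)$. Those involving $\kappa_b$ have degree at least $a+b$.
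- The coefficients of $\psi_a$ are polynomials in the $\kappa_b$, homogeneous of weight $a$ when $\kappa_b$ has weight $b$.
- The only term of $\psi_a$ involving $\kappa_a$ is $\kappa_a(st)^a$.

Since $\psi_a(1,q)=\mu_a$, each $\kappa_a$ is a polynomial of weight $a$ in the $\mu_b$, with bounded coefficients. By Hölder's inequality, the coefficients of $\psi_a$ are $O(\mu_a)$.

**Step 2: Expansion of $J$.** Let $F=\sum_a\psi_a/a$, a formal series in $(s,t)$, and let $F_k$ be its truncation at total degree $2k$.

Represent the first $j$ columns of $V^\top$ as $G(G^\top G)^{-1/2}$, with $G$ standard normal. This shows that, with probability tending to one, $\|M_{ij}\|\le1/2$ for all $i,j\le p_1/72$. On that event,
$$
\Big|J_{ij}-\sum_{a<2k}\frac{\operatorname{tr}M_{ij}^a}{a}\Big|\le\operatorname{tr}M_{ij}^{2k}.
$$
Monomials of degree above $2k$ occur only in $\psi_a$ with $a\ge k+1$. Step 1 therefore gives, on the same event,
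$$
|J_{ij}-p_1F_k(s,t)|\le C(s+t)^{2k+1}\sigma_{k+1}+O_{L^2}(\varrho^2).\tag{A.5}
$$

**Step 3: The role of the Wachter law.** Let $\mathcal D=\partial_s\partial_t(\partial_s-\partial_t)$, and let $|\cdot|$ denote the largest absolute coefficient of a polynomial. We claim that
$$
\Delta_k\le Cp_1|\mathcal DF_k|.\tag{A.6}
$$
Differentiating (A.4) gives $(s+\psi)\partial_s\psi=z\partial_z\psi$. Integrating in $z$ yields $\partial_sF=\log(1+\psi/s)$, with $\psi$ evaluated at $z=1$.

Let $\kappa_b^w$ and $F^w$ be the quantities built from the moments of $w_\epsilon$. By (4.2), equation (A.4) then reads $\psi(1+\epsilon\psi)=\epsilon z(s+\psi)(t+\psi)$. At $z=1$ we obtain
$$
\psi=\frac{\epsilon st}{1-\epsilon(s+t)},\qquad \partial_sF^w=\log\frac{1-\epsilon s}{1-\epsilon(s+t)}.
$$
Thus $\mathcal DF^w=0$.

By Step 1, the degree $2b$ part of $F$ is $\kappa_b(st)^b/b$ plus terms involving only $\kappa_1,\dots,\kappa_{b-1}$. Also $\mathcal D(st)^b\ne0$ for $b\ge2$, all these cumulants are bounded, and $\kappa_1=\kappa_1^w=\epsilon$. Induction on $b$ gives $|\kappa_b-\kappa_b^w|\le C|\mathcal DF_k|$ for $b\le k$. Moments are polynomials in the cumulants, so (A.6) follows.

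**Step 4: A large contrast.** Fix a large $r$, and let $h=h_r$ and $\eta=h/p_1\asymp2^{-r}$. Put $f(u,v)=F_k(\eta u,\eta v)$. The contrast $\mathcal A_{ruv}$ of the array $F_k(i/p_1,j/p_1)$ equals
$$
\Big(\frac1h\sum_{l=0}^{h-1}e^{(l/h)\partial_u}\Big)(e^{\partial_u}-1)(e^{\partial_v}-1)(e^{\partial_u}-e^{\partial_v})f(u,v).
$$
On polynomials of degree at most $2k$, this operator is $(I+\mathcal N_h)\mathcal D$, where $\mathcal N_h$ lowers the degree and is bounded uniformly in $h$. So $I+\mathcal N_h$ has a uniformly bounded inverse.

Such polynomials are determined by their values on $\{0,\dots,2k\}^2$, and $|\mathcal Df|\ge\eta^{2k}|\mathcal DF_k|$. By (A.5) and (A.6), there are therefore deterministic $u,v\le2k$ and $\theta\in\mathbb R$ such that
$$
|\theta|\ge c\eta^{2k}\Delta_k,\qquad|\mathcal A_{ruv}J-\theta|\le C\eta^{2k+1}\sigma_{k+1}+O_P(\varrho^2).\tag{A.7}
$$
Here $c,C$ do not depend on $r$, and only C1 has been used.

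Under the hypotheses of the theorem, choose $r$ so that $C\eta\sigma_{k+1}\le c\Delta_k/2$. Then $|\mathcal A_{ruv}J|\to\infty$ in probability. Theorem 4.1, applied conditionally on $U,V$, completes the proof. ∎

### A.4 Proof of Theorem 4.5

Let $\Gamma(R)$ be the covariance matrix with identity diagonal blocks and off-diagonal block $R$. Fix a $[0,1]$-valued function $\phi$ of the data. Let $\Psi(R)$ be its mean for $n$ independent $N(0,\Gamma(R))$ observations.

After averaging $\phi$ over rotations, we may assume that $\Psi(URV^\top)=\Psi(R)$. We write $\Psi(\rho)$ for its value at $[\operatorname{diag}(\rho),0]$, which is $\int\phi\,dP_\rho$. This function is symmetric, and even in each coordinate. We must bound $|\Psi(\rho)-\Psi(\rho')|$ uniformly in $\phi$.

**Step 1: Derivatives in the Euclidean norm.** We show that for $\|R\|\le1/2$ and $j\le p_1$,
$$
\|\nabla^j\Psi(R)\|_F^2\le j!\,(Cp_1)^j.\tag{A.8}
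$$
Whiten by $\Gamma(R)^{-1/2}$, and let $L_A$ be the likelihood ratio of covariance $I+A$ to covariance $I$. For symmetric $A,B$ of norm less than one, Gaussian integration gives
$$
\mathbb E L_AL_B=\det(I-AB)^{-n/2}=\exp\Big\{\frac n2\sum_{b\ge1}\frac{\operatorname{tr}(AB)^b}b\Big\}.\tag{A.9}
$$
Write the $j$th Taylor term of $L_A$ as $\mathcal L_j(A^{\otimes j})$, with $\mathcal L_j$ linear.

The part of (A.9) of degree $j$ in both $A$ and $B$ is a nonnegative combination of products of traces. Each product equals $\langle A^{\otimes j},\Pi B^{\otimes j}\rangle$ for a permutation $\Pi$ of the $2j$ tensor indices. The coefficients sum to the coefficient of $z^j$ in $(1-z)^{-n/2}$. By polarization, every symmetric tensor $Q$ satisfies
$$
\mathbb E\mathcal L_j(Q)^2\le\frac{(n/2+j)^j}{j!}\|Q\|_F^2.
$$
The $j$th derivative of $\mathbb E\phi L_A$ at $A=0$, applied to $Q$, is $j!\,\mathbb E\phi\mathcal L_j(Q)$. The linear map from a perturbation of $R$ to $A$ has norm at most $2\sqrt2$. Cauchy–Schwarz gives (A.8).

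**Step 2: Divided differences on average.** Suppose that the $|\rho_l|\le1/2$ are distinct. For a set $B$ of indices, let
$$
g[B]=\sum_{l\in B}\frac{\partial_l\Psi(\rho)}{\prod_{l'\in B\setminus\{l\}}(\rho_l-\rho_{l'})}.
$$
Restrict $\Psi$ to matrices $[S,0]$ with $S$ symmetric, where it is a function of the eigenvalues of $S$. Put $E_{ab}=e_ae_b^\top+e_be_a^\top$. For distinct $l_1,\dots,l_j$, at $S=\operatorname{diag}(\rho)$,
$$
\nabla^j\Psi[E_{l_1l_2},E_{l_2l_3},\dots,E_{l_jl_1}]=2g[\{l_1,\dots,l_j\}].\tag{A.10}
$$
For $j=1,2$ this is first- and second-order eigenvalue perturbation.

For $j\ge3$, perturb $S$ by $\sum_it_iE_{l_il_{i+1}}$, with $l_{j+1}=l_1$. Modulo $t_1^2,\dots,t_j^2$, the characteristic polynomial is multiplied by $1-2t_1\cdots t_j/\prod_i(z-\rho_{l_i})$. So $\rho_{l_i}$ moves by $2t_1\cdots t_j/\prod_{i'\ne i}(\rho_{l_i}-\rho_{l_{i'}})$, and the other eigenvalues do not move. This proves (A.10).

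A set of size $j\ge3$ carries $(j-1)!/2$ cycles. Each cycle gives $j!$ entries of $\nabla^j\Psi$ in the orthonormal system $\{E_{ab}/\sqrt2\}_{a<b}$. Together with the cases $j=1,2$, (A.8) therefore implies
$$
\sum_{|B|=j}g[B]^2\le\frac{(Cp_1)^j}{j!}.\tag{A.11}
$$

**Step 3: Divided differences pointwise.** Fix $B$ with $|B|=k+1$, and let $d=\lfloor p_1/4\rfloor$. Sample $l_1,\dots,l_d$ without replacement from outside $B$, and put $B_j=\{l_1,\dots,l_j\}$. There are at least $(p_1/2)^j/j!$ possible values of $B_j$. By (A.11), for a constant $C_1\ge1$ independent of $k$,
$$
\mathbb E|g[B_j]|\le C_1^j,\qquad\mathbb E|g[B_d\cup\{l\}]|\le C_1^{d+1}\quad(l\in B).
$$
Set $c_0=1/(8C_1)$ and assume $\max_l|\rho_l|\le c_0$. The averaged Newton polynomial
$$
P(z)=\mathbb E\sum_{j=1}^dg[B_j]\prod_{i<j}(z-\rho_{l_i})
$$
is bounded by $2C_1$ on the complex disc $|z|\le3c_0$. Newton's remainder formula gives
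$$
|\partial_l\Psi-P(\rho_l)|\le C_14^{-d},\qquad l\in B.
$$
In particular $|\partial_l\Psi|\le3C_1$, which proves (i) by continuity.

Changing the sign of $\rho_l$, for $l\in B$, changes the sign of $\partial_l\Psi$ and leaves $P$ unchanged. So the last display also holds for the odd part of $P$. Write that part as $2zH(z^2)$, where $H$ is bounded on the disc of radius $9c_0^2$.

In the variables $x_l=\rho_l^2$, the $k$th divided difference of the gradient is
$$
\mathcal G_B=\sum_{l\in B}\frac{\partial_l\Psi}{2\rho_l\prod_{l'\in B\setminus\{l\}}(\rho_l^2-\rho_{l'}^2)}.
$$
Suppose that $|\rho_l|$ and $|\rho_l\pm\rho_{l'}|$ are at least $\delta=e^{-\sqrt{p_1}}$ for all distinct $l,l'\in B$. Then $\mathcal G_B$ is within $C4^{-d}\delta^{-2k-1}=o(1)$ of a divided difference of $H$. That divided difference is bounded, by Cauchy's formula.

To remove the separation assumption, multiply $\mathcal G_B$ by $\prod_{l\in B}\rho_l\prod_{l<l'}(\rho_l^2-\rho_{l'}^2)$, with the second product also taken within $B$. The result is smooth. It changes sign under the reflection in each hyperplane $\rho_l=0$ or $\rho_l=\pm\rho_{l'}$, so it vanishes there. On the cube, division by each of these linear forms costs one derivative.

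By (A.8), $\mathcal G_B$ is therefore Lipschitz in the coordinates of $B$, with a constant polynomial in $p_1$. Every point of the cube is within $C\delta$ of a separated point. Hence
$$
|\mathcal G_B|\le C_2\quad\text{on }[-c_0,c_0]^{p_1},\tag{A.12}
$$
where $C_2$ depends on $k$ but not on $B$.

**Step 4: Comparison on a level set.** Regard $\Psi$ as a function of $x$. Let $\mathcal V$ be the compact set of nonincreasing $x\in[0,c_0^2]^{p_1}$ with prescribed $\sum_lx_l^a$ for $a\le k$. Define
$$
\Phi_\pm(x)=\frac{C_2+1}{k+1}\sum_lx_l^{k+1}\pm\Psi(x).
$$
Call $x$ *reducible* if some $k+1$ of its coordinates $z_1,\dots,z_{k+1}$ satisfy $z_1>z_2\ge z_3>z_4\ge\cdots$, with $z_{k+1}>0$ when $k$ is even.

*A minimizer of $\Phi_+$ or $\Phi_-$ on $\mathcal V$ is not reducible.* Suppose that $x$ is reducible. The polynomial $f(z)=\prod_i(z-z_i)$ is negative on $(z_2,z_1),(z_4,z_3),\dots$, and on $[0,z_{k+1})$ when $k$ is even. For small $t>0$, the polynomial $f+t$ thus has $k+1$ distinct roots in $(0,c_0^2)$.

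These roots have the same first $k$ power sums as the $z_i$. They move with velocities $-1/\prod_{i'\ne i}(z_i(t)-z_{i'}(t))$. By (A.12), $d\Phi_\pm/dt\le-1$, so $x$ is not a minimizer.

*At most one point of $\mathcal V$ is not reducible.* Let $x\ne x'$ lie in $\mathcal V$. The step function $\#\{l:x_l>t\}-\#\{l:x'_l>t\}$ on $(0,\infty)$ is nonzero and orthogonal to all polynomials of degree below $k$. It therefore has alternating signs at some $t_0>\dots>t_k>0$. Exchanging $x$ and $x'$ if necessary, assume that it is positive at $t_0$.

Let $a_i=\#\{l:x_l>t_i\}$, and define $a_i'$ likewise. Then $a_0\ge1$. For even $i$, as far as the indices are defined,
$$
a_i\le a_{i+1}<a'_{i+1}\le a'_{i+2}<a_{i+2}.
$$
So the pairs $x_{a_i}>x_{a_i+1}$, for even $i<k$, exist and use disjoint indices. When $k$ is even, add the coordinate $x_{a_k}>0$. These $k+1$ coordinates show that $x$ is reducible.

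It follows that $\Phi_+$ and $\Phi_-$ have the same minimizer $x^*$. For every $x\in\mathcal V$, the inequalities $\Phi_\pm(x)\ge\Phi_\pm(x^*)$ give
$$
|\Psi(x)-\Psi(x^*)|\le\frac{C_2+1}{k+1}\sum_lx_l^{k+1}.
$$
The triangle inequality proves (ii). ∎

### A.5 Proof of Theorem 4.3

Condition C2 implies $\varrho=\max_l\rho_l\to0$. If $\Delta_k\to\infty$, Theorem 4.4 applies. Three implications remain.

**Step 1: If $\Delta_k\not\to0$, then $\beta^*_\alpha\not\to\alpha$.** Pass to a subsequence with $\Delta_k\ge c$, and take $S=S_{ruv}$ as in (A.7). Its null law $Q_0$ and its mixed alternative law $Q_1$ are free of nuisance parameters.

Under $Q_0$, $S$ has mean zero and bounded variance. Under the alternative, condition on a suitable event for $(U,V)$ of probability tending to one. Then $S$ has bounded variance and mean $-\theta+o(1)$, where $|\theta|\ge c$.

For any laws $Q,Q'$, Cauchy–Schwarz gives
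$$
(\mathbb E_QS-\mathbb E_{Q'}S)^2\le2\,\mathrm{TV}(Q,Q')\,(\mathbb E_QS^2+\mathbb E_{Q'}S^2).
$$
Hence $Q_1(A)-Q_0(A)\ge c$ for some set $A$. The test $\alpha+\min(\alpha,1-\alpha)\{1_A(S)-Q_0(A)\}$ has level $\alpha$ and power bounded away from $\alpha$.

**Step 2: A reference spectrum.** For the two impossibility statements we may assume $\rho\ne0$ and, by Lemma 4.2, $n\le p$. Let $\epsilon=\sigma_1/p_2\to0$ and $N=\lceil p_1/\epsilon\rceil$.

Given a level $\alpha$ test $\phi$, let $\Psi(\rho)$ be its power at $\Omega=I$, averaged over $U,V$ and over the marginal covariances of Proposition 3.2. This is a function of the type studied in Section A.4. If $\rho^\circ$ is the random vector of canonical correlations in that proposition, then
$$
\beta(\phi,\rho)\le\Psi(\rho),\qquad\mathbb E\Psi(\rho^\circ)\le\alpha.
$$
Apply Lemma A.1 and (A.1) to projections of ranks $p_1$ and $p_2$ in $\mathbb R^N$. Since $p_1/N\to0$, this gives $\sigma_a(\rho^\circ)=p_1w_a(p_1/N)+o_P(1)$. Also $p_1|p_1/N-\epsilon|\le\epsilon^2$.

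Together with (A.2), these facts yield a deterministic $\rho'$ such that
$$
\Psi(\rho')\le\alpha+o(1),\qquad\max_{a\le k}|\sigma_a(\rho')-\sigma_a(\rho)|\le\Delta_k+o(1),\qquad\sigma_{k+1}(\rho')\to0.\tag{A.13}
$$

We next make the first $k$ power sums agree exactly. The map from $k$ numbers to their first $k$ power sums is locally invertible at $(1,2,\dots,k)$. By scaling, any vector with entries of size at most $\omega\le1$ is the difference of the power sums of two $k$-tuples in $[0,C\omega^{1/k}]$.

Suppose that $\Delta_k$ is bounded, and fix an integer $L>\limsup\Delta_k$. Replace the $Lk$ largest squared entries of $\rho$ by $L$ copies of one such tuple, and those of $\rho'$ by $L$ copies of the other. With $\omega=(\Delta_k+o(1))/L$, the tuples can be chosen so that the resulting vectors $\tilde\rho,\tilde\rho'$ have equal $\sigma_1,\dots,\sigma_k$. When $\omega$ is small, Theorem 4.5(ii) gives
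$$
|\Psi(\tilde\rho)-\Psi(\tilde\rho')|\le C\Delta_k^{1+1/k}L^{-1/k}+o(1).\tag{A.14}
$$

**Step 3: If $\Delta_k\to0$, then $\beta_\alpha^*\to\alpha$.** Take $L=1$. By Theorem 4.5(i), the replacements change $\Psi$ by $o(1)$. Now (A.13) and (A.14) give $\Psi(\rho)\le\alpha+o(1)$. The constant test attains $\alpha$.

**Step 4: If $\Delta_k\not\to\infty$, consistent testing is impossible.** We first show that, for $\|R\|\le1/2$, for $0\le\varsigma\le c$, and for independent uniform unit vectors $u,v$,
$$
\mathbb E\Psi(R+\varsigma uv^\top)\le C\Psi(R)^{1/2}.\tag{A.15}
$$
By Cauchy–Schwarz, it suffices to bound the second moment of the mixed likelihood ratio.

Let $H=\operatorname{diag}(u,v)\in\mathbb R^{p\times2}$, let $H'$ be an independent copy, and put $Q=H^\top\Gamma(R)^{-1}H'$. Then $\|Q\|\le2$. By (A.9), the second moment is at most
$$
\mathbb E(1-\varsigma^2\|Q\|^2)^{-n}\le\mathbb E\exp(2n\varsigma^2\|Q\|_F^2).
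$$
Each of the four entries of $Q$ is sub-Gaussian with variance proxy $C/p_1$. Hölder's inequality bounds the expectation when $\varsigma$ is small, which proves (A.15).

Pass to a subsequence with $\Delta_k$ bounded. Suppose that $\beta^*_\alpha\to1$ for every $\alpha$. A diagonal argument gives tests with level tending to zero and power tending to one. For these tests, $\Psi(\rho')\to0$ and $\Psi(\rho)\to1$.

Fix $L$ so large that (A.14) is eventually at most $1/2$, and that all new entries are below $c_0/2$ and small enough for (A.15). Let $\varsigma_1,\dots,\varsigma_{Lk}$ be the new entries of $\tilde\rho'$. Add independent terms $\varsigma_iu_iv_i^\top$ to $[\operatorname{diag}(\rho'),0]$ one at a time, and call the result $R'$.

The $u_i$ are asymptotically orthonormal, as are the $v_i$. So all partial sums have norm at most $c_0$ with probability tending to one. Repeated use of (A.15) gives $\Psi(R')\to0$ in probability.

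The $Lk$ largest singular values of $R'$ are $\varsigma_i+o_P(1)$. By Weyl's interlacing inequalities, the remaining ones differ from the remaining entries of $\rho'$ by at most $2Lk\max_l\rho'_l=o(1)$ in $\ell^1$. Theorem 4.5(i) now gives $\Psi(\tilde\rho')\to0$.

The same argument applied to $1-\Psi$ gives $\Psi(\tilde\rho)\to1$. This contradicts (A.14). ∎

### A.6 Proof of Theorem 5.1

Let $\nu_\epsilon$ be the law of $x/\epsilon$ under $w_\epsilon$. Its moment series solves $\psi(1+\epsilon\psi)=z(1+\psi)(q+\psi)$. At $\epsilon=0$ this equation defines a Marčenko–Pastur law $\nu_0$.

Put $A=(1-\epsilon)\psi/(1+\psi)$ and $B=(1-\epsilon q)z/(1-A)$. The equation becomes $\psi/(1+\psi)=qz/(1-B)$. Hence $1+\psi$ has the Stieltjes continued fraction with coefficients
$$
\zeta_1=q,\qquad\zeta_{2i}=1-\epsilon q,\qquad\zeta_{2i+1}=q(1-\epsilon)\qquad(i\ge1).
$$
The monic orthogonal polynomials $\pi_i$ of $\nu_\epsilon$ therefore satisfy (Chihara, 1978)
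$$
|\pi_i(0)|=\zeta_1\zeta_3\cdots\zeta_{2i-1},\qquad\int\pi_i^2\,d\nu_\epsilon=\zeta_1\zeta_2\cdots\zeta_{2i}.
$$
Since $\zeta_{2i}/\zeta_{2i-1}\le1/q$, the polynomial $Q_j=\big(\sum_{i=0}^jq^i\big)^{-1}\sum_{i=0}^jq^i\pi_i/\pi_i(0)$ satisfies
$$
Q_j(0)=1,\qquad\int Q_j^2\,d\nu_\epsilon\le\frac1{1+q+\dots+q^j}.\tag{A.16}
$$
At $\epsilon=0$, Cauchy–Schwarz shows that this bound is the minimum over all polynomials of degree at most $j$ with value one at zero.

*Proof of (i).* Take any sequence $\rho\in\Theta(m,\tau)$. Since $\epsilon q\le m/p_1$ stays away from one, $Q_j$ has bounded coefficients. The zero entries of $\rho$ give
$$
\frac1{p_1}\sum_lQ_j(\rho_l^2/\epsilon)^2\ge1-\frac m{p_1}.
$$
Comparison with (A.16) yields $\gamma_j-\gamma-o(1)\le C\epsilon^{-2j}\Delta_{2j}/p_1$. Thus $p_1\epsilon^{2j}\le C\Delta_{2j}$, and by (A.2),
$$
\sigma_{2j+1}\le\sigma_{2j}\le p_1w_{2j}(\epsilon)+\Delta_{2j}\le C\Delta_{2j}.
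$$
Hölder's inequality gives $\sigma_{2j}\ge\tau^{2j}/m^{2j-1}\to\infty$. Apply Theorem 4.4 with $k=2j$.

*Proof of (ii).* If $j=1$, take $m$ squared entries equal to $\tau/m$. Then $\sigma_2\to0$, and Theorem 4.3(ii) applies with $k=1$.

Let $j\ge2$, and take $\nu_0$ at $q=q_0$, with support in $[0,b]$. For $L>b$, the Gauss–Lobatto rule is a probability measure on $0$, $L$ and $j-1$ interior nodes that matches the moments of $\nu_0$ through order $2j-1$ (Gautschi, 2004).

Let $Q$ have degree $j-1$, vanish at the interior nodes, and satisfy $Q(0)=1$. The mass of the rule at zero is
$$
\int(1-y/L)Q(y)^2\,d\nu_0\ge(1-b/L)(1-\gamma_{j-1}).
$$
For large $L$ this exceeds $1-\gamma$. Mix in a small multiple of $\nu_0$. This gives a law $\nu$ with bounded infinite support, the same $2j-1$ moments, and $\nu(\{0\})>1-\gamma$.

Let $y_1,\dots,y_{p_1}$ be equally spaced quantiles of $\nu$. Eventually at most $m$ of them are nonzero. Perturb them to $\tilde y_l=y_l+\sum_{i=1}^{2j-1}\theta_iy_l^i$. The Jacobian at $\theta=0$ of their first $2j-1$ empirical moments converges to the invertible matrix $\big(a\int y^{a+i-1}d\nu\big)_{a,i}$.

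Put $\epsilon=\tau/p_2\to0$. By the inverse function theorem, some $\theta=o(1)$ makes these moments equal to those of $\nu_\epsilon$. Then $\rho_l^2=\epsilon\tilde y_l$ defines a member of $\Theta(m,\tau)$ with $\Delta_{2j-1}=0$ and $\sigma_{2j}=O(\tau^{2j}/p_1^{2j-1})\to0$. Apply Theorem 4.3(ii) with $k=2j-1$. ∎

### A.7 Proof of Theorem 5.2

As in Section A.3, take $\Sigma_x=I$. Let $U_m,V_m$ hold the singular vectors of the nonzero correlations, and let $\Lambda$ be the diagonal matrix of these correlations. Let $P_i$ project onto the first $i$ coordinates. Let $\Pi_j$ project onto the span of $\Sigma_y^{1/2}G_j$, where $G_j$ consists of the first $j$ columns of a standard normal matrix. After the rotation,
$$
J_{ij}=-\log\det(I-B_iA_j),\qquad B_i=U_m^\top P_iU_m,\qquad A_j=\Lambda V_m^\top\Pi_jV_m\Lambda.
$$
Since $m=o(p_1)$, we have $\max_i\|B_i-sI\|=o_P(1)$, where $s=i/p_1$. By Lemma A.1, $\operatorname{tr}B_iA_j=s\operatorname{tr}A_j+O_{L^2}(1)$. For small $s$ it follows that
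$$
J_{ij}=s\operatorname{tr}A_j+\tfrac12s^2\operatorname{tr}A_j^2+O(s^3\operatorname{tr}A_j^2)+o_P(\sigma_2).\tag{A.17}
$$
The last error remains $o_P(\sigma_2)$ after averaging over $i$.

Suppose that $m=o(j)$ and $j\le p_2/2$. With probability tending to one, the eigenvalues of $V_m^\top\Pi_jV_m$ then lie between $cj/p_1$ and $Cj/p_1$. This uses the bounded condition number of $\Sigma_y$.

Put $\eta=h_r/p_1$ and $f(v)=\operatorname{tr}A_{vh_r}^2$. For fixed $L$ and large fixed $r$, we obtain
$$
cv^2\eta^2\sigma_2\le f(v)\le Cv^2\eta^2\sigma_2,\qquad0\le v\le L,
$$
with $c,C$ independent of $L$ and $r$. Choose $L$ so that $f(L)-Lf(1)\ge\eta^2\sigma_2$. Since $f(0)=0$, some second difference of $f$ at a point $v\le L-2$ is at least $\eta^2\sigma_2/L^2$.

If $\delta_1,\delta_2$ are the forward differences of step $h$ in the two indices, then $\mathcal H_h=\delta_1\delta_2(\delta_1-\delta_2)$. Hence (A.17) gives
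$$
\mathcal A_{r1v}J-\mathcal A_{r0v}J=-\eta^2\{f(v+2)-2f(v+1)+f(v)\}+O_L(\eta^5\sigma_2)+o_P(\sigma_2).
$$
For large fixed $r$, the largest of these finitely many contrasts, in absolute value, therefore diverges in probability. Theorem 4.1 completes the proof. ∎
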